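# How Long It Takes to Learn to Negotiate with Additive, Monotone Counterparts

Claude

*Autonomous unpublished manuscript*

## Abstract

A negotiator who observes only acceptances and rejections must choose among $L^n$ bids on $n$ issues with $L$ values each. This paper determines how long learning takes when the acceptance probability is an arbitrary unknown nonincreasing function of a hidden additive cost. We assume that all combinations of values may be proposed and that each issue has a known value that is best for the counterpart. For a fixed counterpart, the horizon needed for average regret $\varepsilon\le1/5$ is $e^{\Theta(K)}$, up to factors polynomial in $nL/\varepsilon$. Here $K$ is an explicit function of $\varepsilon$, $L$, and the negotiator's own stakes in the issues. The upper bound extends to adversarial contexts, given an online regression oracle. Suppose the oracle's cumulative error is at most $\sqrt T$, and $T$ lies between a large polynomial in $nL$ and $L^{c_0n}$, for a constant $c_0>0$. Then the minimax regret over stakes summing to at most one is $\Theta(T\log L/\log T)$. For binary issues with stakes $1/n$, it is $\Theta(T/\sqrt{n\log T})$.

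## 1. Introduction

Trading, resource allocation, and multi-issue negotiation all ask an agent to propose a bundle and learn from a one-bit answer. Li, Mu, and Qi (2024) cast these tasks as contextual combinatorial bandits with full-bandit feedback. Their goal was to handle very large bid spaces and complicated acceptance functions together. Their algorithm, NegUCB, has a regret analysis for acceptance functions of bounded norm in a kernel space. However, the most familiar counterpart accepts exactly when its utility exceeds a reservation value, and their own resource allocation experiment thresholds a score in this way.

Such counterparts raise three difficulties. **Uninformative feedback**: a threshold is flat on both sides, so most bids reveal almost nothing. **Indivisibility**: there is no continuous price with which to search for the point of indifference. **Unknown acceptance curves**: the counterpart may be deterministic, noisy, or deterministic in some ranges and noisy in others. It is therefore unclear whether an agent can learn anything useful before trying exponentially many bids.

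We answer this question for counterparts whose costs are additive across issues and for whom the direction of concession is known. Let the **stake** $p_j$ bound the effect of issue $j$ on the negotiator's own benefit. Put $q_j=\min\{1,p_j/\varepsilon\}$, let $q_{(m)}$ be the $m$-th largest of these numbers, and define the **stake dimension**

$$K(p,\varepsilon)=\max_{1\le m\le n}\ m\,q_{(m)}\ln\bigl(1+Lq_{(m)}\bigr).\tag{1}$$

For every stake profile, the learning horizon is exponential in $K$ and otherwise polynomial. If the stakes sum to at most one, then $K\le\ln(1+L)/\varepsilon$, however many issues there are. Average regret therefore tends to zero at polynomial horizons. The matching lower bound shows that it does so slowly. Even for binary issues, no algorithm guarantees regret $\mathrm{poly}(n)\,T^{1-\alpha}$ for any fixed $\alpha>0$.

This paper makes three contributions. First, Section 3.2 constructs a random test that exposes every consequential error in an estimate of the counterpart's costs. Second, it builds on this test an algorithm, NegProbe, that needs no margin, smoothness, or slope condition on the acceptance curve. Third, Section 3.3 gives upper and lower bounds whose exponents match up to a constant factor for every stake profile, and derives the minimax rates. The absolute constants, including the degrees of the polynomials, are very large. The results identify the complexity of the problem and do not give a practical method.

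## 2. Related Work

### 2.1 Negotiation

Li et al. (2024) introduced the objective studied here, acceptance multiplied by a known benefit. Their model and ours are incomparable. Their kernel permits interactions between issues but requires a norm bound, whereas we require additivity and permit every monotone acceptance curve. With a continuous price, deterministic acceptance leads to doubly logarithmic regret (Kleinberg & Leighton, 2003; Liu et al., 2021). Cosson et al. (2026) extend this approach to contextual bilateral trade. These methods depend on adjusting the price arbitrarily finely.

The closest work on indivisible choices is by Messana et al. (2024), who optimize over hidden knapsack constraints with a noiseless membership oracle. They alternate between fitting a surrogate constraint, sampling, and optimizing, as our inner loop does, and evaluate this scheme experimentally. They also show that deterministic algorithms need $\Omega(n^{1/\varepsilon})$ queries for a multiplicative $1-\varepsilon$ approximation, by hiding a set of slightly lighter items. Our lower bound uses that idea, with a tail estimate that fits it to every stake profile.

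### 2.2 Multi-Armed Bandits

SquareCB (Foster & Rakhlin, 2020) reduces contextual bandits to online regression, but its bound grows with the square root of the number of bids. Qin and Zhang (2026) treat combinatorial actions with general function approximation, chiefly under semi-bandit feedback. Rajaraman et al. (2023) study the burn-in cost of nonlinear ridge bandits on the ball, where it depends on the link. Work on single-index bandits with unknown links (Kang et al., 2025; Dey et al., 2026) uses randomly drawn arms and regularity of the link. We know of no earlier bound that gives vanishing average regret in our model at polynomial horizons.

Several ingredients are borrowed. Charging regret to regression error follows Foster and Rakhlin (2020) and Foster et al. (2021). Running a query algorithm on a predictor resembles the certificate arguments of exact learning (Hegedűs, 1995). The surrogate update is the perceptron (Novikoff, 1962), and the test uses a weighted analytic center. The moment comparison of Latała and Nayar (2020) suggested that $e^{k}$ tests should improve uniform accuracy by a factor of $\sqrt k$, although we do not use their theorem.

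## 3. Methodology

Throughout, $n,L\ge2$. The symbols $C$ and $c_0$ denote sufficiently large and sufficiently small positive absolute constants, which may change between statements. We write $K$ for $K(p,\varepsilon)$.

### 3.1 Negotiation Formulation

#### 3.1.1 Negotiation Framework

Each issue takes a value in $\{0,\dots,L-1\}$, where $0$ means conceding the issue. An **arm** is a pair $(j,l)$ with $l\ne0$. A **bid** is any set of arms with at most one per issue, identified with its indicator vector. A **sub-bid** is a subset of a bid. A **fractional bid** $y$ is a convex combination of bids, and we write $y_{j,0}=1-\sum_{l\ne0}y_{j,l}$.

At step $t$, an adaptive adversary reveals a context $x_t$ and a benefit function $f_t$ from bids to $[0,1]$. It also fixes a hidden acceptance function $r_t$. The negotiator proposes $b_t$ and observes $o_t\in\{0,1\}$ with conditional mean $r_t(b_t)$. Its regret is

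$$\mathrm{Reg}(T)=\mathbb E\sum_{t=1}^T\Bigl(\max_b f_t(b)r_t(b)-f_t(b_t)r_t(b_t)\Bigr).$$

**Assumption 3.1.** There is a known $p\in(0,1]^n$ such that changing the value of issue $j$ changes $f_t$ by at most $p_j$.

The benefit need not be additive or monotone. The choice $p=(1,\dots,1)$ is always valid.

#### 3.1.2 Acceptance Function

**Assumption 3.2.** We have $r_t(b)=g_t(c_t\cdot b)$ for an unknown vector of arm costs $c_t\ge0$ and an unknown nonincreasing $g_t:[0,\infty)\to[0,1]$.

Thus a concession never makes acceptance less likely. Thresholds, logistic curves, and random reservation values with any distribution are all included. The next assumption connects different steps.

**Assumption 3.3.** From the history and $x_t$, a regression oracle produces a function $\bar r_t$ from bids to $[0,1]$. For every bidding rule,

$$\mathbb E\sum_{t=1}^T\bigl(\bar r_t(b_t)-r_t(b_t)\bigr)^2\le\mathcal E(T).$$

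The predictions need not satisfy Assumption 3.2. The following standard oracles work by enumeration, and we make no efficiency claim for them.

**Lemma 3.4.** Assumption 3.3 holds in each of these cases.

1. We have $r_t=r(x_t,\cdot)$ for a fixed $r$ in a known class of $N$ models. Then $\mathcal E(T)=2\ln N$.
2. We have $r_t(b)=g(\theta\cdot\Phi(x_t,b))$, where $\Phi$ is a known map into $\{-H,\dots,H\}^d$, and $\theta\in\mathbb R^d$ and the nonincreasing $g$ are fixed and unknown. Then $\mathcal E(T)=Cd^2\ln(2H)\,T^{1/3}$.

An arbitrary fixed counterpart satisfying Assumption 3.2 falls under the second case, with $\Phi(x,b)=b$.

### 3.2 Negotiation by Probing

Call issue $j$ **major** if $p_j\ge\varepsilon$ and **minor** otherwise. By (1), there are at most $e^K$ bids on the major issues, so they can be enumerated. In Sections 3.2.1 and 3.2.2, all bids use only minor issues. Let $q(b)$ be the sum of $q_j$ over the issues used by $b$, and set

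$$B=16000,\qquad \tau=\frac1{4B},\qquad A=16B+1,\qquad\beta=\frac{\tau}{2n^2}.$$

#### 3.2.1 Surrogate Costs

The algorithm keeps surrogate arm costs $v$ with entries in $[0,2]$. They stand in for normalized true costs $w$, also with entries in $[0,2]$, under which the acceptance boundary is at cost $1$. A bid is **low** if $v\cdot b\le1-2\beta$ and **high** if $v\cdot b\ge1+2\beta$. A **witness** is a low bid with $w\cdot b>1+\beta$, or a high bid with $w\cdot b\le1$. The answer to a witness shows how to move $v$ toward $w$.

We search for witnesses among fractional bids, which are converted to bids by a standard rounding.

**Lemma 3.5.** Suppose every arm in the support of a fractional bid $y$ has surrogate cost at most $u$. In polynomial time, $y$ can be written as a convex combination of at most $2nL$ bids $b$, each contained in that support and satisfying $|v\cdot b-v\cdot y|\le u$.

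#### 3.2.2 The Test

The test reserves a set of small arms as a **ruler**, which plays the role of money. Adding part of the ruler to a nearly critical bid moves it just below or just above the surrogate boundary. In this subsection, cost means surrogate cost.

**Frames.** A frame consists of three choices.

1. A scale $\rho$, which is either $\tau$ or a ratio $v_{j,l}/q_j$ lying in $[\tau/n,\tau]$. The **size** of arm $(j,l)$ is $\max\{v_{j,l},\rho q_j\}$.
2. A base bid $s$ with at most $8B$ arms. Let $u$ be the least number such that some bid avoiding the issues of $s$, and made of arms of size at most $u$, costs at least $4000\rho$. Discard the choice if $u$ does not exist or $u>\rho$.
3. A ruler $a$. On each issue outside $s$, take the costliest arm of size at most $u$, if there is one. From this bid, greedily cut 32 disjoint sub-bids with costs in $[120\rho,121\rho]$. The ruler is any one of them.

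There are at most $(nL)^C$ frames. Within a frame, put $\varphi=v\cdot a$ and $\Lambda(y)=v\cdot(s+y)-1$. An issue is **free** if neither $s$ nor $a$ uses it. An arm is free if its issue is free and its cost is at most $\rho$. A free issue belongs to the **head** if $\rho q_j\ge u$, and to the **tail** otherwise. Define

$$\Sigma=\{\text{fractional bids }y\text{ on free arms}:\ -3\varphi/4\le\Lambda(y)\le-\varphi/4\},$$

$$Y=\Bigl\{y\in\Sigma:\ -2\varphi/3\le\Lambda(y)\le-\varphi/3,\quad\sum_{j\in\text{tail}}(1-y_{j,0})\le8B\rho/u\Bigr\}.$$

**Center.** Suppose $Y\neq\emptyset$. Consider the coordinates $i=(j,l)$, with $j$ free and $l\ge0$, that are not identically zero on $Y$. Give them weight $\gamma_i=1$ in the head and $\gamma_i=1/(nL)$ in the tail. The center $y^\circ$ is a point of $Y$ maximizing $\sum_i\gamma_i\ln y_i$ to within $1/(10nL)$. It is found by convex programming.

**Probes.** To probe $y\in\Sigma$, decompose it by Lemma 3.5. For each resulting bid $X$ and each sign, put

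$$t_\pm=\frac{-\Lambda(X)\pm2u}{\varphi}.$$

These numbers lie in $[0,1]$ because $\rho+2u\le\varphi/4$. Decompose $t_\pm a$ by Lemma 3.5, and list $s+X+a'$ for every resulting bid $a'$.

**The list $\mathrm{Test}(v)$.** First list all bids with at most $8B$ arms. Then, for each frame with $Y\ne\emptyset$, draw two independent bids $X,X'$ from the product distribution with marginals $y^\circ$. Probe $y^\circ$ and, if the segment $[X,X']$ meets $\Sigma$, the endpoints of $[X,X']\cap\Sigma$.

The list has at most $(nL)^C$ bids and is generated in polynomial time. The central result is that it finds a witness whenever some acceptable bid is far from every low bid.

**Lemma 3.6.** Let $w\cdot b^*\le1$. Suppose that no sub-bid $b$ of $b^*$ with $q(b^*-b)\le A$ is low. Then $\mathrm{Test}(v)$ contains a witness with probability at least $\pi:=(nL)^{-C}e^{-32K}$.

#### 3.2.3 NegProbe Algorithm

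Set $\eta=\varepsilon\beta/(8n^2L)$ and $J=\lceil4n^2L/\beta^2\rceil+1$. Algorithm 1 treats each level set of a predicted acceptance function as a hidden knapsack constraint. It consults only the prediction and makes no proposals. Clipping is coordinatewise, to $[0,2]$.

**Algorithm 1: $\mathrm{Search}(\bar r,f)$.** For every bid $b^{\rm maj}$ on the major issues and every level $\lambda\in2\eta\mathbb Z\cap[0,1]$, set $v=0$ and repeat the following at most $J$ times.

1. Find a low bid $\hat b$ on the minor issues that maximizes $f(b^{\rm maj}+\hat b)$ among such bids, to within $\varepsilon$.
2. List $\hat b$ and $\lceil\ln(J/\varepsilon)/\pi\rceil$ independent copies of $\mathrm{Test}(v)$. Label a listed bid $b$ *yes* if $\bar r(b^{\rm maj}+b)\ge\lambda$, and *no* otherwise.
3. If some low $b$ is labelled no, set $v\leftarrow\mathrm{clip}(v+\beta b/n)$. Otherwise, if some high $b$ is labelled yes, set $v\leftarrow\mathrm{clip}(v-\beta b/n)$. Otherwise, record $b^{\rm maj}+\hat b$ as a candidate and stop repeating.

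Return a candidate maximizing $f\bar r$, or any bid if there is none.

**Algorithm 2: NegProbe.** At step $t$, run $\mathrm{Search}(\bar r_t,f_t)$, and let $D_t$ be the set of bids at which it evaluated $\bar r_t$. With probability $\varepsilon$, propose a uniform element of $D_t$. Otherwise, propose the returned bid. Pass the outcome to the oracle.

For additive $f$, step 1 takes polynomial time by the usual knapsack dynamic program, with benefits rounded to multiples of $\varepsilon/n$. For general $f$, it can be done by enumeration, which does not affect regret.

### 3.3 Theoretical Analysis of NegProbe

**Lemma 3.7.** Search always makes at most $M=(nL/\varepsilon)^Ce^{33K}$ evaluations. Suppose $f$ and $r$ satisfy Assumptions 3.1 and 3.2, and $|\bar r-r|\le\eta$ on all bids. With probability at least $1-\varepsilon$, the returned bid maximizes $fr$ to within $(A+3)\varepsilon$.

Uniform accuracy is needed only in this lemma. If a prediction error affects Search, it occurs at a bid in $D_t$, where exploration can find it.

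**Theorem 3.8.** Under Assumptions 3.1–3.3, for every $\varepsilon\in(0,1]$, NegProbe run with parameter $\varepsilon/(A+5)$ satisfies

$$\mathrm{Reg}(T)\le\varepsilon T+(nL/\varepsilon)^C\,e^{CK(p,\varepsilon)}\,\mathcal E(T).$$

Each step evaluates $\bar r_t$ at most $(nL/\varepsilon)^Ce^{CK}$ times. For additive benefits, the remaining computation obeys the same bound, up to a polynomial in the input length.

The exponent cannot be improved by more than a constant factor, apart from the polynomial terms, for any stake profile.

**Theorem 3.9.** For every $p\in(0,1]^n$ and $\varepsilon\in(0,1]$, there are a benefit function with stakes $p$ and at most $L^n$ deterministic counterparts satisfying Assumption 3.2 with the following property. For every randomized algorithm and every

$$T\le\frac{e^{K(p,\varepsilon)/8192}}{4L},$$

one of these counterparts, held fixed, forces $\mathrm{Reg}(T)\ge\varepsilon T/4$. If $\sum_jp_j\le1$, the benefit can be taken additive.

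Let $T^*(p,\varepsilon)$ be the least $T$ at which some algorithm guarantees $\mathrm{Reg}(T)\le\varepsilon T$ for all benefits with stakes $p$ and every fixed counterpart satisfying Assumption 3.2. No oracle is supplied in this definition.

**Corollary 3.10.**

1. For every $p$ and $\varepsilon\le1/5$,
$$\frac{e^{c_0K(p,\varepsilon)}}{4L}\le T^*(p,\varepsilon)\le(nL/\varepsilon)^Ce^{CK(p,\varepsilon)}.$$
2. Suppose Assumptions 3.1–3.3 hold with $\mathcal E(T)=\sqrt T$, and $(nL)^C\le T\le L^{c_0n}$. In the worst case over stakes with $\sum_jp_j\le1$, the minimax regret is $\Theta(T\ln L/\ln T)$.
3. Under the same conditions, for $L=2$ and $p_j=1/n$, the minimax regret is $\Theta(T/\sqrt{n\ln T})$.

The lower bounds use a single deterministic counterpart. In this range of horizons, adversarial contexts and unknown noise therefore cost only a constant factor.

## 4. Applications

We report no experiments. This section describes what the theorems imply for the three tasks of Li et al. (2024), and why the restrictions in Assumption 3.2 cannot simply be dropped.

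### 4.1 Multi-issue Negotiation

A weighted sum of issue scores in $[0,1]$, with weights summing to one, has stakes summing to one. Part 2 of Corollary 3.10 applies when the counterpart's favorite value on each issue is known. Its ranking of the other values may be unknown.

Some such knowledge is necessary. Without it, an additive counterpart may accept only one hidden bid. With $f\equiv1$, this forces regret at least $T/2$ for all $T\le L^n/2$.

### 4.2 Resource Allocation

Each item is a binary issue, and conceding means giving the item away. For $n$ items of equal worth to the negotiator, part 3 of Corollary 3.10 gives average regret $\Theta(1/\sqrt{n\ln n})$ at sufficiently large polynomial horizons. The unavoidable loss is thus of order $\sqrt{n/\ln n}$ items per step.

Monotonicity without additivity is insufficient. Let $4$ divide $n$ and let $f(b)=|b|/n$. Suppose the counterpart accepts when $|b|\le n/4$ or when $b$ lies inside a hidden random half of the items. A fixed larger bid is accepted with probability at most $2^{-n/4}$. Regret is then at least $T/8$ for all $T\le2^{n/4-1}$.

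### 4.3 Trading

Conceding means offering an item, or not requesting one. With linear bid features, the score of Li et al. is linear in the shared matrix and the hidden states taken together. Suppose the features are bounded integers, acceptance is any fixed monotone function of this score, and concessions never reduce acceptance. Then Lemma 3.4 and Theorem 3.8 apply.

Our results do not cover nonlinear kernels on the bid or a cap on bid cardinality. Indicator benefits can have all stakes equal to one, which gives $K=n\ln(1+L)$. By Theorem 3.9, some of them require exponentially many steps.

## 5. Conclusion

For additive counterparts with a known direction of concession, the stake dimension determines the learning horizon, up to polynomial factors and a constant in the exponent. The quantity depends on how the negotiator's own benefit is spread across the issues, and can be computed before negotiation begins. Reducing the degrees of the polynomials and allowing constrained bid sets remain open.

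## A. Proofs

We repeatedly use $\ln(1+\alpha x)\le\alpha\ln(1+x)$ for $\alpha\ge1$ and $x\ge0$. In particular,

$$K(p,\varepsilon/\alpha)\le\alpha^2K(p,\varepsilon)\qquad(\alpha\ge1).\tag{2}$$

### A.1 Proof of Lemma 3.4

For square loss on $[0,1]$, the exponentially weighted average of $N$ experts with rate $1/2$ has cumulative loss within $2\ln N$ of every expert, on every sequence (Cesa-Bianchi & Lugosi, 2006, Section 3.3). Suppose some expert is always within $\zeta$ of the true acceptance probability. Taking expectations and cancelling the conditional variance of $o_t$ gives

$$\mathcal E(T)\le2\ln N+\zeta^2T.$$

The first case follows with $\zeta=0$.

In the second case, rounding $g(\theta\cdot\Phi)$ down to a multiple of $\zeta$ gives $\zeta$ times a sum of $\lfloor1/\zeta\rfloor$ indicators of halfspaces on the grid $\{-H,\dots,H\}^d$. Halfspaces have VC dimension $d+1$. By Sauer's lemma, there are at most $((2H+1)^d+1)^{d+1}$ such indicators. The rounded models therefore form a class with $\ln N\le Cd^2\ln(2H)/\zeta$. Take $\zeta=T^{-1/3}$. ∎

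### A.2 Proof of Lemma 3.5

The fractional bids on the arms in the support of $y$ form a product of simplices. Intersect it with the hyperplane $\{y':v\cdot y'=v\cdot y\}$. Every vertex of the intersection is a vertex of the product or lies on an edge of it. The endpoints of an edge are bids differing on one issue. Their costs differ by at most $u$, so both are within $u$ of $v\cdot y$. The constructive form of Carathéodory's theorem writes $y$ as a convex combination of at most $nL$ vertices of the intersection. ∎

### A.3 Proof of Lemma 3.6

We choose a frame adapted to $b^*$ and define an affine function $Z$ such that probing any point where $|Z|$ is large produces a witness. We then find a point where $|Z|$ is very large, and tilt the sampling distribution slightly toward it. Unless $w$ is named, cost means surrogate cost.

**Step 1: choosing the scale and the base.** If $b^*$ has $8B$ arms of cost greater than $\tau$, they form a high bid with $w$-cost at most one. This witness is always listed, so assume there are fewer. Remove them, and then remove the remaining arm of largest $w$-cost, if any. The resulting bid $b'$ has all arm costs at most $\tau$, and

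$$q(b^*-b')\le8B,\qquad w\cdot b'\le1-1/n.\tag{3}$$

The empty bid is low, so the hypothesis gives $q(b')>8B$. Order the arms of $b'$ by decreasing ratio $v_{j,l}/q_j$. Let $h$ be the shortest prefix with $q(h)\ge8B$, let $\rho_0$ be its last ratio, and put $\ell=b'-h$. Since $q(b^*-\ell)\le A$, the bid $\ell$ is not low. Hence

$$n\rho_0\ge v\cdot\ell>1-2\beta\ge1/2.$$

Thus $\rho=\min\{\rho_0,\tau\}$ is a permitted scale, and $2\beta\le\rho$.

If $\rho_0>\tau$, replace $\ell$ by the empty bid. In either case, every arm of $\ell$ costs at most $\rho q_j$, and

$$v\cdot(\ell+h)\ge1+B\rho.\tag{4}$$

Indeed, $v\cdot h\ge8B\rho$. If $\rho_0\le\tau$, add $v\cdot\ell\ge1-\rho$. If $\rho_0>\tau$, use $8B\rho=2$ and $B\rho=1/4$.

Replace $h$ by an inclusion-minimal sub-bid satisfying (4). Write $h=s+h'$, where $s$ consists of the arms costing more than $\rho$. We claim

$$|s|\le8B,\qquad v\cdot s\le1/2,\qquad v\cdot h'\le8B\rho.\tag{5}$$

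If $\rho_0>\tau$, then $s$ is empty, and minimality gives $v\cdot h'\le1+B\tau+\tau\le2=8B\rho$. If $\rho_0\le\tau$, minimality gives $v\cdot h<(B+1)\rho+v_i$ for each arm $i$ of $h$. Taking $i$ in $s$, if $s$ is nonempty, gives $|s|\le B+1$ and $v\cdot s\le(B+2)\tau\le1/2$. Taking $i$ in $h'$, if $h'$ is nonempty, gives $v\cdot h'\le(B+2)\rho$. This proves (5).

**Step 2: choosing the ruler.** The bid $\ell+h'$ avoids the issues of $s$, has arms of size at most $\rho$, and costs at least $1/2\ge4000\rho$. So $u$ exists and $u\le\rho$. The 32 rulers use disjoint issues. By (5), we can choose one, $a$, whose issues carry at most $8B\rho/32=4000\rho$ of the cost of $h'$. Fix this frame. Since $120\rho\le\varphi\le nu$,

$$\rho/u\le n/120,\qquad u\ge120\tau/n^2\ge2\beta.\tag{6}$$

Obtain $b''$ from $\ell+h'$ by removing the following arms.

- The arms of size less than $u$. By the minimality of $u$, they cost less than $4000\rho$ in total.
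- The arms of $h'$ on issues of $a$. They cost at most $4000\rho$.
- The arms of $\ell$ on issues of $a$. On such an issue $\rho q_j\le u$, so the arm of $\ell$ has size at most $u$ and costs no more than the arm of $a$. These arms cost at most $\varphi\le121\rho$ in total.

All arms of $b''$ are free. By (4), $\Lambda(b'')\ge(B-8121)\rho\ge\varphi/3$. By (5), $\Lambda(0)\le-1/2\le-2\varphi/3$.

A tail arm of $b''$ has size at least $u$ and $\rho q_j<u$. Its cost is therefore at least $u>\rho q_j$, so it belongs to $h'$. By (5), $b''$ has at most $8B\rho/u$ tail arms.

Let $y_1,y_2,y_3$ be the points of the segment $[0,b'']$ where $\Lambda$ equals $-2\varphi/3$, $-\varphi/3$, and $\varphi/3$. Then $y_1,y_2\in Y$ and $y_3=3y_2-2y_1$.

**Step 3: what a probe detects.** Define

$$\omega=\frac{w\cdot a}{\varphi}\ge0,\qquad Z(y)=w\cdot(s+y)-1-\omega\Lambda(y),\qquad\kappa=\beta+2\omega u.$$

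We claim that

$$y\in\Sigma\ \text{ and }\ |Z(y)|>\kappa\quad\Longrightarrow\quad\text{the probe of }y\text{ contains a witness.}\tag{7}$$

The bids $s+X+a'$ arising from $t_\pm$ have cost within $u$ of $1\pm2u$. By (6), they are high for $t_+$ and low for $t_-$. If none is a witness, averaging over $a'$ gives

$$w\cdot(s+X)+t_+\omega\varphi>1,\qquad w\cdot(s+X)+t_-\omega\varphi\le1+\beta.$$

Substituting $t_\pm$ yields $-2\omega u<Z(X)\le\kappa$. Averaging over $X$ gives $|Z(y)|\le\kappa$, which proves (7).

The center is always probed, so we may assume $|Z(y^\circ)|\le\kappa$.

**Step 4: a point with a large discrepancy.** Coordinatewise, $s+y_3\le b'$. By (3), $Z(y_3)\le-1/n-\omega\varphi/3$. Since $Z(y_3)=3Z(y_2)-2Z(y_1)$, some $y^*\in\{y_1,y_2\}$ satisfies

$$|Z(y^*)|\ge\frac1{5n}+8\omega\rho.$$

Let $R=\lfloor\rho/u\rfloor\ge1$. By (6), $4R\kappa\le n\beta/30+8\omega\rho\le|Z(y^*)|$. Therefore

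$$\bar y=\Bigl(1-\frac1R\Bigr)y^\circ+\frac1Ry^*\quad\text{satisfies}\quad\bar y\in Y,\qquad|Z(\bar y)|\ge3\kappa.\tag{8}$$

**Step 5: a nearby distribution with mean $\bar y$.** Let $P$ be the product distribution with marginals $y^\circ$. We construct a distribution $Q$ on bids with mean $\bar y$ such that

$$\Xi:=\mathbb E_P\bigl[(dQ/dP)^2\bigr]\le(nL)^Ce^{16K}.\tag{9}$$

Let $m$ be the number of head issues, and let $y^{\rm c}$ be the exact maximizer in the definition of the center. First-order optimality gives $\sum_i\gamma_iy_i/y^{\rm c}_i\le\sum_i\gamma_i$ for all $y\in Y$. Put $\xi_i=y^\circ_i/y^{\rm c}_i$. This inequality at $y^\circ$, together with the near-optimality of $y^\circ$, gives

$$\sum_i\gamma_i(\xi_i-1-\ln\xi_i)\le\frac1{10nL}.$$

Each term is nonnegative, so $\xi_i-1-\ln\xi_i\le1/10$, which forces $\xi_i\ge1/2$. Consequently,

$$\sum_i\gamma_i\frac{y^*_i}{y^\circ_i}\le2(mL+1).\tag{10}$$

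For a free issue $j$, omitting coordinates that vanish on $Y$, put

$$\chi_j=\sum_{l\ge0}\frac{(y^*_{j,l})^2}{y^\circ_{j,l}}-1\ \le\ \sum_{l\ge0}\frac{y^*_{j,l}}{y^\circ_{j,l}}.$$

Partition the free issues into groups of at most $R$ issues, as specified below. Independently in each group, select at most one issue, each with probability $1/R$. Draw the value of each selected issue from $y^*$ and all other values from $y^\circ$, independently. This defines $Q$, and its mean is $\bar y$.

On a group $G$, the density of $Q$ with respect to $P$ is $1+R^{-1}\sum_{j\in G}(\Delta_j-1)$. Here $\Delta_j=y^*_{j,l}/y^\circ_{j,l}$ when issue $j$ takes value $l$. Under $P$, the $\Delta_j$ are independent with mean one and variance $\chi_j$. Hence

$$\Xi=\prod_G\Bigl(1+R^{-2}\sum_{j\in G}\chi_j\Bigr).$$

We form the groups separately for three kinds of issues, using $\rho/u\le2R$.

*Head issues.* If $m\ge1$, use $k=\lceil m/R\rceil$ groups. By (10), the $\chi_j$ of these issues sum to at most $4mL$. By the AM–GM inequality, their contribution to $\Xi$ is at most

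$$\Bigl(1+\frac{4mL}{kR^2}\Bigr)^k\le\Bigl(1+\frac{4L}R\Bigr)^{m/R+1}.$$

All $m$ head issues have $q_j\ge u/\rho$, so $1/R\le2q_{(m)}$. The contribution is therefore at most

$$(1+4L)\exp\bigl(2mq_{(m)}\ln(1+8Lq_{(m)})\bigr)\le(1+4L)e^{16K}.$$

*Tail issues that are used by $b''$ or have $y^\circ_{j,0}<1/2$.* By Step 2 and the definition of $Y$, there are at most $24B\rho/u\le48BR$ of them. Use at most $48B$ groups. By (10), each group contributes at most $1+2nL(nL+1)\le(2nL)^2$.

*The other tail issues.* Use singleton groups. Here $y^*_{j,0}=1$ and $y^\circ_{j,0}\ge1/2$, so $\chi_j=1/y^\circ_{j,0}-1\le2(1-y^\circ_{j,0})$. By the definition of $Y$, these numbers sum to at most $32BR$. The contribution is at most $e^{32B}$.

Multiplying the three contributions proves (9).

**Step 6: two samples suffice.** Let $F$ be the set of pairs $(X,X')$ for which $[X,X']\cap\Sigma$ has an endpoint with $|Z|>\kappa$. By (7), the test contains a witness whenever its pair for this frame lies in $F$.

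Draw $N_0=\lceil16n^2/\beta^2\rceil$ independent bids from $Q$. Each satisfies $|\Lambda|\le2n$ and $|Z|\le2n(1+\omega)\le2n\kappa/\beta$. Apply Chebyshev's inequality to both functions. With probability at least $1/2$, the sample mean has $\Lambda$ within $\beta$ of $\Lambda(\bar y)$ and $Z$ within $\kappa$ of $Z(\bar y)$. Since $\beta\le\varphi/12$, (8) shows that the sample mean then lies in $\Sigma$ and has $|Z|\ge2\kappa$.

On this event, intersect the convex hull of the samples with the slab $-3\varphi/4\le\Lambda\le-\varphi/4$. The convex function $|Z|$ is at least $2\kappa$ at some vertex of the intersection. Every such vertex is a vertex of the hull or lies on one of its edges, so it lies on a segment joining two samples. By convexity on that segment, the pair belongs to $F$. A union bound over pairs gives $(Q\otimes Q)(F)\ge N_0^{-2}$.

Finally, the Cauchy–Schwarz inequality gives $(Q\otimes Q)(F)^2\le\Xi^2\,(P\otimes P)(F)$. Thus

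$$(P\otimes P)(F)\ge N_0^{-4}\,\Xi^{-2}\ge(nL)^{-C}e^{-32K}.\qquad∎$$

### A.4 Proof of Lemma 3.7

The number of evaluations follows by multiplying the lengths of the loops.

Let $b^{\rm maj}+b^*$ maximize $fr$, with $b^*$ on the minor issues. Write $f^*$ and $r^*$ for its benefit and acceptance probability. If $r^*\le\varepsilon$, every bid meets the claim, so assume $r^*>\varepsilon$. Fix this $b^{\rm maj}$, and let $c$ be the true cost vector.

**Step 1: some level has a thin boundary.** For $\lambda\le r^*$, define

$$W(\lambda)=\max\{c\cdot b:\ b\text{ is a bid on the minor issues and }r(b^{\rm maj}+b)\ge\lambda\}.$$

By monotonicity, $r(b^{\rm maj}+b)\ge\lambda$ if and only if $c\cdot b\le W(\lambda)$.

A positive cost $c\cdot b$ lies in $[c_i,nc_i]$, where $i$ is the costliest arm of $b$. Consider a sequence of positive bid costs, each more than $1+\beta$ times the previous one. It has at most $1+\ln n/\ln(1+\beta)\le2n/\beta$ terms in each such interval, and so at most $2n^2L/\beta$ terms in all.

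The interval $[r^*-\varepsilon+\eta,\,r^*-\eta]$ contains at least $\varepsilon/(2\eta)-2>2n^2L/\beta$ consecutive levels. One of them must satisfy

$$W(\lambda-\eta)\le(1+\beta)W(\lambda+\eta),\tag{11}$$

since otherwise the values $W(\lambda-\eta)$, in order of decreasing $\lambda$, would form a longer such sequence.

Fix this level and put $W=W(\lambda+\eta)$. If $W>0$, let $w_i=\min\{c_i/W,2\}$. If $W=0$, let $w_i=2\cdot\mathbf 1\{c_i>0\}$. A bid labelled yes has $c\cdot b\le W(\lambda-\eta)$, and a bid labelled no has $c\cdot b>W$. Also $c\cdot b^*\le W$. In both cases, (11) gives

$$\text{yes}\Rightarrow w\cdot b\le1+\beta,\qquad\text{no}\Rightarrow w\cdot b>1,\qquad w\cdot b^*\le1.\tag{12}$$

**Step 2: this run records a good candidate.** By (12), a low bid labelled no has $(w-v)\cdot b\ge\beta$, and a high bid labelled yes has $(v-w)\cdot b\ge\beta$. We have $\|b\|^2\le n$, and clipping does not increase the distance to $w$. Each update therefore decreases $\|v-w\|^2$ by at least $\beta^2/n$. Initially this quantity is at most $4nL$, so a candidate is recorded within $J$ passes.

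By (12), a pass that lists a witness makes an update. Suppose a pass begins with $v$ satisfying the hypothesis of Lemma 3.6. Conditionally on the past, it records a candidate with probability at most $(1-\pi)^{\ln(J/\varepsilon)/\pi}\le\varepsilon/J$. Thus, with probability at least $1-\varepsilon$, the final $v$ admits a low sub-bid $b$ of $b^*$ with $q(b^*-b)\le A$.

On minor issues $p_j=\varepsilon q_j$, so $f(b^{\rm maj}+b)\ge f^*-A\varepsilon$. The recorded candidate then has benefit at least $f^*-(A+1)\varepsilon$. Its minor part is low and caused no update, so it was labelled yes, and $\bar r\ge\lambda\ge r^*-\varepsilon$ there. Hence the returned bid has $f\bar r\ge f^*r^*-(A+2)\varepsilon$. Replacing $\bar r$ by $r$ loses at most $\eta\le\varepsilon$. ∎

### A.5 Proof of Theorem 3.8

First run NegProbe with parameter $\varepsilon$. Condition on everything determined before Search is called at step $t$. Let $\tilde r_t$ be $\bar r_t$ clipped pointwise to $[r_t-\eta,r_t+\eta]$. Lemma 3.7 applies to $\mathrm{Search}(\tilde r_t,f_t)$.

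Couple this run with the actual run by using the same random bits. Let $F_t$ be the event that some $b\in D_t$ has $|\bar r_t(b)-r_t(b)|>\eta$. Outside $F_t$, the two runs coincide. Accounting for exploration and for the failure probability in Lemma 3.7, the expected regret of the step is at most

$$\varepsilon+\varepsilon+(A+3)\varepsilon+\Pr(F_t).$$

On $F_t$, a bid with error greater than $\eta$ is proposed with probability at least $\varepsilon/M$. Hence

$$\Pr(F_t)\le\frac{M}{\varepsilon\eta^2}\,\mathbb E\bigl(\bar r_t(b_t)-r_t(b_t)\bigr)^2.$$

Summing over $t$ gives

$$\mathrm{Reg}(T)\le(A+5)\varepsilon T+\frac M{\varepsilon\eta^2}\,\mathcal E(T).$$

Replace $\varepsilon$ by $\varepsilon/(A+5)$ and apply (2). The computational claims follow because each copy of the test, and each additive maximization, takes polynomial time. ∎

### A.6 Proof of Theorem 3.9

Let $m$ attain the maximum in (1), and write $q=q_{(m)}$. If $mq<64$, then $K\le128\ln L$ and no $T\ge1$ satisfies the hypothesis. Assume $mq\ge64$, and set

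$$k_0=\lceil m/4\rceil,\qquad k_1=\lceil1/q\rceil\le m/32,\qquad\delta=\frac{8k_1}m\le\min\Bigl\{\frac14,\frac{16}{mq}\Bigr\}.$$

Consider the $m$ issues of largest stake, and let $\bar p$ be the smallest of their stakes. Let $k(b)$ count the arms of $b$ on these issues. Take

$$f(b)=\min\{1,\ \bar p\cdot\max(k(b)-k_0,0)\},$$

or $f(b)=\bar p\,k(b)$ if $\sum_jp_j\le1$. Either function has stakes $p$. Since $\bar pk_1\ge\varepsilon$, a bid with $k(b)=k_0+k_1$ has benefit at least $\varepsilon$ more than any bid with $k(b)\le k_0$.

Draw $z$ uniformly from $\{0,\dots,L-1\}^m$. On the $m$ issues, arm $(j,l)$ costs $1-\delta\mathbf 1\{l=z_j\}$. All other arms cost zero. The counterpart accepts exactly when the cost is at most

$$W=(k_0+\tfrac12)(1-\delta/L).$$

**A good bid exists.** With probability at least $1/2$, at least $m/2\ge k_0+k_1$ coordinates of $z$ are nonzero. Copy $k_0+k_1$ of them into a bid. Since $k_1\le\delta k_0/2$, its cost is

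$$(k_0+k_1)(1-\delta)\le k_0(1-\delta/2)\le W.$$

**It is hard to find.** Call the rule that accepts exactly when $k(b)\le k_0$ the reference rule. Fix $b$, put $k=k(b)$, and let $O\sim\mathrm{Bin}(k,1/L)$ count its arms that match $z$. The cost of $b$ is

$$k(1-\delta/L)-\delta(O-k/L).$$

The counterpart can differ from the reference rule on $b$ only if

$$|O-k/L|\ge\frac{1-\delta/L}{2\delta}\ge\frac{mq}{64}.$$

We use the following consequence of Bennett's (1962) inequality. A sum of independent centered variables, each bounded by one in absolute value and with total variance at most $\sigma^2$, has absolute value at least $x$ with probability at most $2\exp(-\tfrac x2\ln(1+x/\sigma^2))$. With $\sigma^2=m/L$, the probability of a difference on $b$ is at most

$$2\exp\Bigl(-\frac{mq}{128}\ln\Bigl(1+\frac{Lq}{64}\Bigr)\Bigr)\le2e^{-K/8192}.$$

Fix the algorithm's random bits. Its $T$ bids against the reference rule do not depend on $z$. By a union bound, the actual run coincides with that run with probability at least $1-2Te^{-K/8192}\ge3/4$. With probability at least $1/4$, the runs coincide and a good bid exists. On that event, every step has regret at least $\varepsilon$. Regret is nonnegative otherwise, so averaging over $z$ and the random bits proves the claim. ∎

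### A.7 Proof of Corollary 3.10

*Part 1.* By Lemma 3.4, a fixed counterpart admits an oracle with $\mathcal E(T)=C(nL)^2T^{1/3}$. Theorem 3.8 at $\varepsilon/2$ gives the upper bound, and Theorem 3.9 at $5\varepsilon$ gives the lower bound. In both cases, (2) converts the exponent to a constant multiple of $K(p,\varepsilon)$.

*Upper bounds in parts 2 and 3.* If $\sum_jp_j\le1$, then $mq_{(m)}\le1/\varepsilon$ for all $m$, so $K\le\ln(1+L)/\varepsilon$. Choose $\varepsilon=C_1\ln L/\ln T$. If $L=2$ and $p_j=1/n$, then $K\le2/(n\varepsilon^2)$. Choose $\varepsilon=C_1/\sqrt{n\ln T}$.

For a large absolute constant $C_1$, the factor $e^{CK}$ in Theorem 3.8 is at most $T^{1/4}$ in both cases. Once $T$ exceeds a sufficiently large power of $nL$, we have $\varepsilon\le1$ and $(nL/\varepsilon)^CT^{3/4}\le\varepsilon T$. The regret is then at most $2\varepsilon T$.

*Lower bounds in parts 2 and 3.* The counterparts of Theorem 3.9 admit an oracle with error at most $2n\ln L\le\sqrt T$. The negotiator can compute this oracle itself, so it supplies no additional information.

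For part 2, let $m=\lceil8192\ln(4LT)/\ln L\rceil=O(\ln T/\ln L)$. In the stated range, $m\le n$. Give $m$ issues stake $1/(2m)$ and the others stake $1/(2n)$, and take $\varepsilon=1/(2m)$. Then $K\ge m\ln L\ge8192\ln(4LT)$. Theorem 3.9 gives regret at least $T/(8m)$.

For part 3, take $\varepsilon=(8192\,n\ln(8T))^{-1/2}$. In the stated range, $q=1/(n\varepsilon)\le1$. Hence $K=nq\ln(1+2q)\ge nq^2=8192\ln(8T)$. Theorem 3.9 gives regret at least $\varepsilon T/4$. ∎
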